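# A Pointwise Proof of the Gaussian Guarantee for Distribution Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a Gaussian query can be released without revealing a global property of the underlying dataset. Chen and Ohrimenko (2023) showed that $(\epsilon,\delta)$-distribution privacy holds when the competing means are within Mahalanobis distance $\epsilon/\sqrt{2\ln(1.25/\delta)}$. We prove this theorem, with the same constant, from one application of the inequality of arithmetic and geometric means to three translates of a Gaussian density. The proof needs no change of basis, tail estimate or case analysis, and the only integral it uses is the total mass of a density. It covers all $\epsilon\in(0,1]$ and $\delta\in(0,1)$, which includes the range treated by the original proof. The guarantees for the Gaussian variants of the Expected Value Mechanism follow in a few lines each.

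## 1 INTRODUCTION

Released statistics can disclose properties of a dataset as a whole, such as its demographic composition (Ateniese et al., 2015). Chen and Ohrimenko (2023), hereafter CO, model this risk with distribution privacy (Kawamoto and Murakami, 2019) and give mechanisms that control it. Their principal technical result, Theorem 4.4, says that the randomness of a Gaussian query can provide privacy by itself. It has the longest proof in their paper, and their eigenvector and directional Gaussian mechanisms are both derived from it.

That proof follows Dwork and Roth (2014). It standardizes the query, chooses a basis adapted to the difference of means, isolates the outputs with a large likelihood ratio, and estimates their probability with a Gaussian tail inequality. Shorter arguments are known, but those we are aware of still determine the distribution or the exponential moments of the privacy loss, and then convert this information into a privacy guarantee.

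We work directly with the densities. If $p$ and $q$ are the two output densities, we exhibit a third Gaussian density $r$ such that

$$p\le e^{\epsilon}q+\delta r\quad\text{everywhere.}$$

Privacy follows by integration. Our contributions are as follows:

- We give a short, self-contained proof of CO's Theorem 4.4 in every dimension (Section 4.1). It does not need the condition $\sqrt{2\ln(1.25/\delta)}\ge 3/2$ imposed in their proof.
- We derive their other Gaussian mechanisms from the same inequality, without appealing to the Gaussian Mechanism of differential privacy (Section 4.2).
- We clarify the range of $\epsilon$ (Section 4.3). CO assume $\epsilon\le1$ in the proof but omit this from the statement. The unrestricted statement is false, so we state the assumption explicitly and show how far it can be relaxed.

## 2 PRIVACY FRAMEWORK

In this section, we fix notation and describe the existing proofs.

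### 2.1 Distribution Privacy

Let $\Theta$ be a set of distributions for a random dataset $\mathfrak{Data}$, and let $\Psi\subseteq\Theta\times\Theta$ list the pairs that an attacker should be unable to distinguish.

**Definition 2.1 (Distribution Privacy).** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-distribution private* for $\Psi$ if

$$\Pr(\mathcal M(\mathfrak{Data})\in S\mid\theta_i)\le e^{\epsilon}\Pr(\mathcal M(\mathfrak{Data})\in S\mid\theta_j)+\delta$$

for every $(\theta_i,\theta_j)\in\Psi$ and every measurable set $S$.

The query $F$ takes values in $\mathbb R^m$, and $f_\theta$ is its distribution when $\mathfrak{Data}\sim\theta$. Added noise is always independent of the data. For a positive definite matrix $\Sigma$, we write $\|x\|_\Sigma^2=x^{\mathrm T}\Sigma^{-1}x$.

### 2.2 Relation to Other Proofs

The shortest earlier proofs we know concern the equivalent problem for the Gaussian Mechanism of differential privacy. They take two routes. Put $c=\sqrt{2\ln(1.25/\delta)}$.

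The first route shows that the privacy loss $\ln(p/q)$ is normally distributed and bounds the probability that it exceeds $\epsilon$ (Le Ny and Pappas, 2014; Kroll, 2019; Vinterbo, 2020). This leads to the standard normal tail at $t=c-\epsilon/(2c)$. The Chernoff bound $e^{-t^2/2}$ is too weak to give the constant $1.25$ at $\epsilon=1$, so a sharper estimate, such as $\frac12e^{-t^2/2}$, is required. The case $t<0$, which occurs for $\delta$ near $1$, needs separate treatment. The exact formula of Balle and Wang (2018) likewise leaves normal tails to be estimated.

The second route computes the Rényi divergence between the two Gaussians and applies a conversion theorem (Bun and Steinke, 2016; Mironov, 2017). To reach the constant $1.25$, one can use the refined conversions of Balle et al. (2020), Asoodeh et al. (2020) and Canonne et al. (2020).

Our argument is closest to the second route and owes two ideas to it. The third density $r$ is the normalization of $p^{\alpha}q^{1-\alpha}$, the function integrated when computing a Rényi divergence. Our use of arithmetic and geometric means corresponds to the tangent line step of Balle et al. (2020). Indeed, Proposition 12 of Canonne et al. (2020), at order $\alpha=1+c^2/\epsilon$, gives a slightly smaller value than our $\delta_0$ below. We therefore claim no new numerical bound. The simplification is that a single inequality between explicit densities replaces both the divergence computation and the conversion theorem.

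## 3 WASSERSTEIN MECHANISM

We first illustrate the pointwise approach on CO's Approximate Wasserstein Mechanism, which extends a mechanism of Song et al. (2017). The proof in this section is their coupling argument, condensed by writing it with densities. It is not needed for the main theorem.

**Theorem 3.1** (CO, Theorem 3.2)**.** *Let $W,\epsilon>0$. Suppose that for each $(\theta_i,\theta_j)\in\Psi$ there is a coupling $(X,Y)$ of $f_{\theta_i}$ and $f_{\theta_j}$ with $\Pr(\|X-Y\|_1>W)\le\delta$. Then adding independent Laplace noise of scale $W/\epsilon$ to each coordinate of $F(\mathfrak{Data})$ is $(\epsilon,\delta)$-distribution private for $\Psi$.*

*Proof.* The noise has density $\ell(x)\propto\exp(-\epsilon\|x\|_1/W)$. By the triangle inequality,

$$\ell(x-X)\le e^\epsilon\ell(x-Y)+\mathbf 1\{\|X-Y\|_1>W\}\,\ell(x-X).$$

Take expectations and integrate over $x\in S$. The last term contributes at most $\delta$. ∎

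## 4 EXPECTED VALUE MECHANISM

We now prove the main theorem, and then apply it to mechanisms that add Gaussian noise.

### 4.1 Privacy from Adversarial Uncertainty

**Theorem 4.1** (CO, Theorem 4.4)**.** *Let $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $c=\sqrt{2\ln(1.25/\delta)}$. Let $f_\theta=\mathcal N(\mu_\theta,\Sigma_\theta)$, with $\Sigma_\theta$ positive definite. Suppose that every $(\theta_i,\theta_j)\in\Psi$ satisfies $\Sigma_{\theta_i}=\Sigma_{\theta_j}$ and*

$$(\mu_{\theta_i}-\mu_{\theta_j})^{\mathrm T}\Sigma_{\theta_i}^{-1}(\mu_{\theta_i}-\mu_{\theta_j})\le(\epsilon/c)^2.$$

*Then releasing $F(\mathfrak{Data})$ is $(\epsilon,\delta)$-distribution private for $\Psi$.*

The idea is that a Gaussian density is a constant multiple of a weighted geometric mean of two of its translates, one on each side. We take one translate to be the competing density. We place the other far away on the opposite side, where it receives little weight.

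**Lemma 4.1.** *Let $g$ be the density of $\mathcal N(0,\Sigma)$. Let $\epsilon,c>0$ and $\lambda=c^2/\epsilon$. If $\|u\|_\Sigma\le\epsilon/c$, then for all $x\in\mathbb R^m$,*

$$g(x)\le e^\epsilon g(x+u)+\delta_0\,g(x-\lambda u),\qquad\text{where}\quad\delta_0=\frac{\epsilon}{\epsilon+c^2}\,e^{(\epsilon-c^2)/2}.\tag{1}$$

*Proof.* Take the weights $a=c^2/(\epsilon+c^2)$ and $b=\epsilon/(\epsilon+c^2)$. Since $a+b=1$ and $a=b\lambda$, expanding the squares gives

$$a\|x+u\|_\Sigma^2+b\|x-\lambda u\|_\Sigma^2=\|x\|_\Sigma^2+\lambda\|u\|_\Sigma^2\le\|x\|_\Sigma^2+\epsilon.\tag{2}$$

Now $g(x)\propto\exp(-\|x\|_\Sigma^2/2)$ and $\epsilon/2=a\epsilon+b(\epsilon-c^2)/2$, so

$$g(x)\le e^{\epsilon/2}g(x+u)^a\,g(x-\lambda u)^b=\big(e^\epsilon g(x+u)\big)^a\big(e^{(\epsilon-c^2)/2}g(x-\lambda u)\big)^b.$$

The inequality $A^aB^b\le aA+bB\le A+bB$ gives (1). ∎

*Proof of Theorem 4.1.* Fix $(\theta_i,\theta_j)\in\Psi$, and take $\Sigma=\Sigma_{\theta_i}$ and $u=\mu_{\theta_i}-\mu_{\theta_j}$. Integrating (1) over $x\in S-\mu_{\theta_i}$ gives

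$$\Pr(F(\mathfrak{Data})\in S\mid\theta_i)\le e^\epsilon\Pr(F(\mathfrak{Data})\in S\mid\theta_j)+\delta_0.$$

Finally, $\epsilon\le1$, $c^2\ge2\ln(5/4)\ge2/5$ and $e^{1/2}<7/4$, so

$$\delta_0=\frac{\epsilon}{\epsilon+c^2}\cdot e^{\epsilon/2}\cdot\frac{4\delta}{5}\le\frac57\cdot\frac74\cdot\frac{4\delta}5=\delta.\tag{3}$$

This proves the theorem. ∎

**Example:** Take $m=1$, $\Sigma=1$, $\epsilon=1$ and $\delta=0.001$, so that $c\approx3.78$, and let $u=1/c$. Inequality (1) bounds the density of $\mathcal N(0,1)$ by $e$ times that of $\mathcal N(-1/c,1)$, plus about $8.6\times10^{-5}$ times that of $\mathcal N(c,1)$. The small second term covers the right tail, where the likelihood ratio exceeds $e$.

### 4.2 Variants Using Added Noise

Throughout this subsection, $\epsilon$, $\delta$ and $c$ are as in Theorem 4.1, and

$$\Delta=\sup_{(\theta_i,\theta_j)\in\Psi}\big\|\mathbb E[f_{\theta_i}]-\mathbb E[f_{\theta_j}]\big\|_2.$$

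We assume $\Delta>0$, as otherwise the two distributions in each pair coincide in both results below. The first result places no restriction on the shape of the query distribution.

**Theorem 4.2** (CO, Theorem 4.2)**.** *Suppose that $f_{\theta_i}$ and $f_{\theta_j}$ are translates of one another for each $(\theta_i,\theta_j)\in\Psi$. If $\sigma\ge c\Delta/\epsilon$, then adding $\mathcal N(0,\sigma^2I)$ noise to $F(\mathfrak{Data})$ is $(\epsilon,\delta)$-distribution private for $\Psi$.*

*Proof.* If $X\sim f_{\theta_i}$, then $X-u\sim f_{\theta_j}$ for a fixed $u$ with $\|u\|_2\le\Delta$. Apply (1) with $\Sigma=\sigma^2I$ at the point $x-X$, and take expectations. This gives $p\le e^\epsilon q+\delta_0r$, where $p$ and $q$ are the output densities and $r(x)=\mathbb E\,g(x-X-\lambda u)$ is a probability density. Integrate over $S$ and use (3). ∎

For Gaussian queries, one matrix condition covers both of CO's mechanisms that exploit adversarial uncertainty.

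**Corollary 4.1.** *Let $f_\theta=\mathcal N(\mu_\theta,\Sigma_\theta)$, with equal covariances within each pair of $\Psi$. Suppose that for each $(\theta_i,\theta_j)\in\Psi$, the matrix $C=\Sigma_{\theta_i}+N$ is positive definite and*

$$C\succeq(c/\epsilon)^2uu^{\mathrm T},\qquad\text{where }u=\mu_{\theta_i}-\mu_{\theta_j}.$$

*Then adding $\mathcal N(0,N)$ noise to $F(\mathfrak{Data})$ is $(\epsilon,\delta)$-distribution private for $\Psi$.*

*Proof.* Put $w=C^{-1}u$ and $s=u^{\mathrm T}w$. Then $s=w^{\mathrm T}Cw\ge(c/\epsilon)^2s^2$, so $s\le(\epsilon/c)^2$. Theorem 4.1 thus applies to the noisy query, whose covariance is $C$. ∎

The two mechanisms meet this condition by construction:

- The Eigenvector Gaussian Mechanism (CO, Theorem 4.5) adds noise along a shared eigenbasis until every eigenvalue of $C$ is at least $(c\Delta/\epsilon)^2$. The condition follows from $\Delta^2I\succeq uu^{\mathrm T}$.
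- The directional mechanism (CO, Algorithm 1) assumes that each $u$ is parallel to a unit vector $v$. It chooses $N=\sigma^2vv^{\mathrm T}$ so that $C\succ(c/\epsilon)^2(u^{\mathrm T}v)^2vv^{\mathrm T}$. The condition follows from $(u^{\mathrm T}v)^2vv^{\mathrm T}=uu^{\mathrm T}$.

### 4.3 Privacy Guarantees Under Weaker Hypotheses

The classical Gaussian calibration is known to fail for large $\epsilon$ (Balle and Wang, 2018; Zhao et al., 2019), and the same happens here. The next result records this, together with two ways of going beyond $\epsilon\le1$. Its proof is in Appendix A.

**Theorem 4.3.** *Fix $\delta\in(0,1)$.*

1. *With $c=\sqrt{2\ln(1.25/\delta)}$, the assertion of Theorem 4.1 is false for all sufficiently large $\epsilon$.*
2. *With $c=\sqrt{\epsilon+2\ln(1/\delta)}$, it holds for every $\epsilon>0$.*
3. *With $c=\sqrt{2\ln(1.25/\delta)}$ and $\delta\le0.01$, it holds for every $\epsilon\in(0,6]$.*

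The third part includes the settings with $\epsilon=5$ in CO's tables.

We remark that the proof also applies to some non-Gaussian queries. Let $g$ be any positive density for which $\ln g(x)+\|x\|_\Sigma^2/2$ is convex. Since $x=a(x+u)+b(x-\lambda u)$, convexity and (2) give $g(x)\le e^{\epsilon/2}g(x+u)^ag(x-\lambda u)^b$. This is the only use of normality in Lemma 4.1, so Theorem 4.1 holds for translates of any such density. Altschuler and Chewi (2024) study related curvature conditions through shift Harnack inequalities and Rényi divergences.

## 5 CONCLUDING REMARKS

We showed that the Gaussian guarantee for distribution privacy follows from a quadratic identity and the inequality of arithmetic and geometric means. Because the resulting bound holds at each point, it can be averaged over an arbitrary query distribution, which also gives the guarantee for added noise. A natural next step is to look for similarly short bounds when the two distributions in a pair have different covariances.

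## A ADDITIONAL PROOFS

This appendix proves Theorem 4.3. None of it is used in Sections 4.1 and 4.2.

*Part 1.* Take $f_{\theta_i}=\mathcal N(0,1)$, $f_{\theta_j}=\mathcal N(\epsilon/c,1)$ and $S=(-\infty,\epsilon/(2c)]$. As $\epsilon\to\infty$, we have $f_{\theta_i}(S)\to1$. The Chernoff bound gives $e^\epsilon f_{\theta_j}(S)\le\exp(\epsilon-\epsilon^2/(8c^2))\to0$. The privacy inequality therefore fails for all large $\epsilon$.

*Part 2.* Lemma 4.1 holds for all $\epsilon,c>0$, and this choice of $c$ gives $\delta_0\le e^{(\epsilon-c^2)/2}=\delta$. Integrate (1) as in the proof of Theorem 4.1.

*Part 3.* Here we use the standard one-dimensional expression for the privacy loss (Balle and Wang, 2018), which we derive for completeness. Keep $g$ and $u$ from the proof of Theorem 4.1. We may assume $\rho=\|u\|_\Sigma>0$, and we put $t=\epsilon/\rho\ge c$.

For $X\sim g$, the variable $T=u^{\mathrm T}\Sigma^{-1}X/\rho$ is standard normal, and $g(X+u)/g(X)=e^{-\rho T-\rho^2/2}$. Let $\varphi$ be the standard normal density. For every $S$, substituting $T=t-\rho/2+y$ gives

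$$f_{\theta_i}(S)-e^\epsilon f_{\theta_j}(S)\le\mathbb E\big(1-e^{\epsilon-\rho T-\rho^2/2}\big)_+=\int_0^\infty\varphi(t-\rho/2+y)\,(1-e^{-\rho y})\,dy.$$

Since $(z-t)^2\ge0$, we have $\varphi(z)\le(2\pi)^{-1/2}e^{t^2/2-tz}$. The integral is therefore at most

$$\frac{e^{(\epsilon-t^2)/2}}{\sqrt{2\pi}}\left(\frac1t-\frac1{t+\rho}\right)=\frac{\epsilon\,e^{(\epsilon-t^2)/2}}{\sqrt{2\pi}\,t\,(\epsilon+t^2)}.$$

The right side decreases in $t$, so we may replace $t$ by $c$. For $\delta\le0.01$, we have $c^2\ge2\ln125>9$. For $\epsilon\le6$, it follows that $\epsilon/(\epsilon+c^2)\le2/5$, $e^{\epsilon/2}<21$ and $\sqrt{2\pi}\,c>7.5$. The bound is thus at most

$$\frac25\cdot\frac{21}{7.5}\cdot\frac{4\delta}5<\delta.\qquad∎$$
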